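\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\tail}{tail}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{A note on the cost of linear reductions\\ between compressed sensing guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In {\em compressed sensing}, a signal $x\in\R^n$ that is close to $k$-sparse is to be approximated from few linear measurements. Morgan and Nelson showed that an $\ell_p/\ell_q$ scheme for sparsity $2k$ yields an $\ell_r/\ell_s$ scheme for sparsity $k$ when $p\ge r$ and $q\ge s$. We prove a converse for the uniform guarantees at or below $\ell_2/\ell_1$ in this order. A reduction may apply arbitrary fixed linear maps to $x$, measure each image by calling a separate black-box scheme with a large constant approximation factor, and decode in unbounded time. Its cost is the total sparsity of its calls. We show that only the pairs of Morgan and Nelson admit cost $O(k)$ for all $n$ and $k$.

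Let $L=\log(n/k)$ be large, let $k\ge L$, and allow up to $k/\log k$ calls. Then obtaining $\ell_2/\ell_1$ from $\ell_1/\ell_1$ costs $\Omega(kL/\log^2L)$, which is nearly the cost of bypassing the black boxes. In the same regime we determine the optimal cost within a factor $O(\log^2L)$ whenever $p\le1$ or $q<s$. The overhead can be a fractional power of $L$, attained by a reduction with two calls.
\end{abstract}

\section{Introduction}\label{sec:intro}

The goal of {\em compressed sensing} \cite{CT05,Don06} is to approximate a nearly sparse vector $x\in\R^n$ from $\Phi x$, where $\Phi$ has far fewer than $n$ rows. Write $\sigma_k(x)_q=\min_{\|z\|_0\le k}\|x-z\|_q$. For $0<q\le p$, we call a matrix $\Phi$ together with a decoder $\mathcal R$ a {\em $(p,q,k,C)$-scheme} if
\begin{equation}\label{eq:guarantee}
\|x-\mathcal R(\Phi x)\|_p\le C\cdot k^{\frac1p-\frac1q}\,\sigma_k(x)_q\qquad\text{for all }x .
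\end{equation}
This is the uniform $\ell_p/\ell_q$ guarantee at sparsity $k$. Throughout, $L=\log(n/k)\ge1$ and logarithms are natural.

Morgan and Nelson \cite[Theorem 7]{MN16} arranged these guarantees in a hierarchy. They proved that if $p\ge r\ge s$ and $q\ge s$, then keeping the $2k$ largest coordinates of the output turns any $(p,q,2k,C)$-scheme into an $(r,s,k,C')$-scheme, with $C'$ depending only on $C$ and the exponents. The $\ell_2/\ell_1$ guarantee is achievable with $O(kL)$ measurements and polynomial-time decoding \cite{Can08}. Hence so is $\ell_p/\ell_q$ whenever $0<q\le p\le2$ and $q\le1$. We call such pairs $(p,q)$ {\em admissible}.

We ask whether there are further reductions among the admissible guarantees. Counting measurements does not decide this, because each of them needs $\Theta(kL)$ measurements \cite{GG84,CDD09,DIPW10,FPRU10}. It is known that a single matrix can support one guarantee and fail another. For example, Guruswami, Manohar and Mosheiff \cite{GMM21} showed that for each $1\le p<2$, kernels of suitable sparse random matrices are well spread in $\ell_p$ but not in $\ell_2$. Such examples do not address a reduction that first hashes, encodes or reweights the signal, or that uses several schemes. We consider the following class, which allows all of these.

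A {\em linear reduction} obtaining $\ell_r/\ell_s$ from $\ell_p/\ell_q$, with parameters $n,k,C,C'$, is a list of {\em calls} $(A_1,K_1),\dots,(A_T,K_T)$, where $A_i\in\R^{N_i\times n}$ and $K_i\ge1$ is an integer. We require that, for every choice of $(p,q,K_i,C)$-schemes $(\Phi_i,\mathcal R_i)$ on $\R^{N_i}$, the map
$$x\mapsto(\Phi_1A_1x,\dots,\Phi_TA_Tx)$$
has some decoder making it an $(r,s,k,C')$-scheme. The {\em cost} is $K=\sum_iK_i$. The dimensions $N_i$ and the entries of $A_i$ are unrestricted. So is the decoder, which may in particular run each $\mathcal R_i$ on any number of residuals.

The reduction of \cite{MN16} is the single call $(I,2k)$. At the other extreme, a call with $K_i=N_i$ returns $A_ix$ exactly. So every admissible guarantee can be obtained at cost $O(kL)$, by using the black box only to read measurements that already solve the problem. To state what lies between, define
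$$\theta=\begin{cases}1&\text{if }q<s,\\[2pt] \dfrac{1/p-1/r}{1/s-1/r}&\text{if }q\ge s\text{ and }p<r.\end{cases}$$
These are the cases not covered by \cite{MN16}, and in both of them $0<\theta\le1$. Our main theorem is the following.

\begin{theorem}\label{thm:lower}
Let $(p,q)$ and $(r,s)$ be admissible, with $q<s$ or $p<r$. There is $C_0=C_0(p,q)$ such that for all $C\ge C_0$ and all $C'$ there are $c,L_0>0$ with the following property. If $k\ge L\ge L_0$, then every linear reduction obtaining $\ell_r/\ell_s$ from $\ell_p/\ell_q$ satisfies
$$K+T\log T\ \ge\ c\cdot\frac{kL^\theta}{\log^2L}.$$
When $q\ge s$ and $1<p<r$, we assume in addition that $\log(2T)\le L^{2/p-1}$. When $q\ge s$ and $p\ge1$, the bound holds even if the reduction only has to work for matrices $\Phi_i$ with at most $C_0K_i\log(2+N_i/K_i)$ rows.
\end{theorem}

The next theorem shows that fractional powers of $L$ do occur.

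\begin{theorem}\label{thm:upper}
Let $(p,q)$ and $(r,s)$ be admissible, with $q\ge s$ and $p<r$, and put $\theta'=\theta\cdot\max\{1,\frac p{2-p}\}$. For every $C$ there is $C'$ such that, whenever $k\ge L$, a linear reduction with two calls obtains $\ell_r/\ell_s$ from $\ell_p/\ell_q$ at cost $O(kL^{\theta'})$. Its decoder runs each $\mathcal R_i$ once and otherwise takes polynomial time.
\end{theorem}

If $T\le k/\log k$ then $T\log T\le k$, which is negligible in Theorem~\ref{thm:lower}. Together with the two upper bounds above, this gives the following.

\begin{corollary}
In the setting of Theorem~\ref{thm:lower}, suppose that $p\le1$ or $q<s$. The least cost of a linear reduction with at most $k/\log k$ calls is $\Omega(kL^\theta/\log^2L)$ and $O(kL^\theta)$.
\end{corollary}

For example, starting from $\ell_1/\ell_1$ we have $\theta=1/3$ for $\ell_2/\ell_{1/2}$, while $\theta=1$ for $\ell_r/\ell_1$ with any $1<r\le2$. The qualitative converse to \cite{MN16} needs no assumption on $T$. Take $n=\lfloor ke^k\rfloor$ and let $k\to\infty$. A reduction of cost $O(k)$ has $T\le K=O(L)$, so $K+T\log T=O(k\log L)$, which Theorem~\ref{thm:lower} rules out.

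\begin{corollary}
Let $(p,q)$ and $(r,s)$ be admissible and fix $C\ge C_0(p,q)$. Linear reductions of cost $O(k)$ with $C'=O(1)$ obtain $\ell_r/\ell_s$ from $\ell_p/\ell_q$ for all $n$ and $k$ if and only if $p\ge r$ and $q\ge s$.
\end{corollary}

To prove Theorem~\ref{thm:lower} we construct a compressible vector $v$ none of whose images $A_iv$ is compressible (Theorem~\ref{thm:vector}). Each $A_iv$ can then lie in the kernel of a valid scheme, and the reduction cannot distinguish $v$ from $0$. When every $K_i=N_i$, this asks for a compressible vector in the kernel of a matrix with $K$ rows. Up to the factor $\log^2L$, that is the known measurement lower bound cited above. The new difficulty is that $A_i$ may be injective and arbitrarily ill-conditioned. We know of no earlier lower bound for such reductions.

We point out what is not proved. For $q\ge s$ and $1<p<r$, the exponents $\theta$ and $\theta'$ differ. For $q<s$ or $p<1$, the schemes that defeat a reduction may have as many as $N_i$ rows. Finally, our maps are fixed before the schemes are, and each call may receive a different scheme. Reductions that rely on reusing one matrix $\Phi$, or that compose schemes, are outside the model.

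\subsection{Nonuniform guarantees}\label{sec:nonuniform}

A {\em nonuniform} scheme is randomized, and it satisfies \eqref{eq:guarantee} only with good probability for each fixed $x$. The reduction of \cite{MN16} applies to these schemes too. Our converse does not carry over: if the maps are random and a nonuniform conclusion suffices, then the condition $p\ge r$ can be dropped. This follows from the standard method of hashing, identifying and estimating (see e.g.\ \cite{CCF04,GLPS10}).

\begin{proposition}
Let $(p,q)$ and $(r,s)$ be admissible with $q\ge s$. Fix uniform $\ell_p/\ell_q$ schemes with constant $C$ for all dimensions and sparsities. There are random calls of total sparsity $O(k)$ from which each fixed $x$ is recovered with the $\ell_r/\ell_s$ guarantee, with $C'=O(1)$ and probability at least $9/10$.
\end{proposition}

\begin{proof}
By \cite{MN16} we may assume $p=q=s$ and $r=2$. A first call $(I,k)$ leaves a residual $f$ with $\|f\|_s\lesssim\sigma_k(x)_s$. By linearity the other calls can be applied to $f$. Normalize so that $\|f\|_s^s=k$, and let $B=\lceil2/s\rceil$.

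Hash $[n]$ into $k$ buckets, independently $B$ times. For each bucket make a call of sparsity $1$ on the restriction of $f$, and list the largest coordinate of the answer. Coordinate $j$ is listed if $|f_j|^s$ exceeds a constant times the $\ell_s^s$ mass of the rest of its bucket, and that mass has mean at most $1$. So $j$ is unlisted with probability $O(\min\{1,|f_j|^{-2}\})$. The expected $\ell_2^2$ mass of the unlisted coordinates is therefore $O(\sum_j\min\{f_j^2,1\})=O(k)$.

Next read the bucket sums of $2B+1$ fresh hash functions exactly, and estimate each of the at most $Bk$ listed coordinates by the median of its bucket sums. The error exceeds $z\ge1$ with probability $O(z^{-s(B+1)})$, so it has second moment $O(1)$. The total squared error has mean $O(k)$. By Markov's inequality, the error is $O(\sqrt k)=O(k^{1/2-1/s}\|f\|_s)$ with probability $9/10$.
\end{proof}

\section{Main result}\label{sec:main}

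For a set $J$ of coordinates, $z_J$ is the vector that agrees with $z$ on $J$ and vanishes elsewhere, $\R^J$ is the space of vectors supported in $J$, and $A_J$ consists of the columns of $A$ indexed by $J$. Implied constants depend only on the exponents unless we say otherwise. We use H\"older's inequality and the quasi-triangle inequality for $\ell_p$ freely.

We begin with the usual shelling bound (cf.\ \cite[Lemma 6]{MN16}).

\begin{fact}\label{fact:shell}
For $0<a\le b$ and integers $j\ge0$ and $\mu\ge1$, we have $\sigma_{j+\mu}(z)_b\le\mu^{\frac1b-\frac1a}\sigma_j(z)_a$.
\end{fact}

\begin{proof}
Let $\sigma=\sigma_j(z)_a$. Each entry outside the largest $j+\mu$ has magnitude at most $\mu^{-1/a}\sigma$. Hence $\sigma_{j+\mu}(z)_b^b\le(\mu^{-1/a}\sigma)^{b-a}\sigma^a$.
\end{proof}

The first part of the next fact is the null space argument of \cite{CDD09}.

\begin{fact}\label{fact:scheme}
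If $\|z\|_p\lesssim K^{\frac1p-\frac1q}\sigma_{2K}(z)_q$ for some $z\in\R^N$, then there is a $(p,q,K,O(1))$-scheme with $\Phi z=0$. If $q=1\le p\le2$, then $\Phi$ can be taken to have $O(K\log(2+N/K))$ rows.
\end{fact}

\begin{proof}
Suppose that all vectors in $\ker\Phi$ satisfy the inequality assumed for $z$. Let the decoder return a minimizer $\hat x$ of $\sigma_K(\cdot)_q$ subject to $\Phi\hat x=\Phi x$. Then $\sigma_{2K}(x-\hat x)_q\lesssim\sigma_K(x)_q$, which gives \eqref{eq:guarantee}. Taking $\ker\Phi=\R z$ proves the first claim.

By the theorem of Kashin, Garnaev and Gluskin \cite{Kas77,GG84}, there is a subspace $E$ of codimension $O(K\log(2+N/K))$ on which $\|g\|_2\le\frac14(2K)^{-1/2}\|g\|_1$. Giving up one more dimension, we may assume that $\varphi=\langle\mathrm{sign}(z),\cdot\rangle$ vanishes on $E$. Take $\ker\Phi=E+\R z$. Consider $y=g+z'$ with $g\in E$ and $z'\in\R z$. Let $H$ index the $2K$ largest entries of $y$, and let $\sigma=\|y_{H^c}\|_1$. Since $\|g_H\|_1\le\frac14\|g\|_1$,
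$$\|z'_{H^c}\|_1=|\varphi(y_{H^c})+\varphi(g_H)|\le\sigma+\tfrac14\|g\|_1,\qquad \tfrac34\|g\|_1\le\|g_{H^c}\|_1\le\sigma+\|z'_{H^c}\|_1 .$$
Thus $\|g\|_1\le4\sigma$ and $\sigma_{2K}(z')_1\le2\sigma$. Interpolating between $\ell_1$ and $\ell_2$ gives $\|g\|_p\le K^{1/p-1}\|g\|_1$. So $\|y\|_p\le\|g\|_p+\|z'\|_p\lesssim K^{1/p-1}\sigma$, as needed.
\end{proof}

\begin{fact}\label{fact:gauss}
Let $\mu\ge1$ be an integer. Let $G$ be a centered Gaussian vector whose covariance is $\preceq I$ and has trace $\tau\in[5000\mu,20000\mu]$. For any fixed vector $F$, with probability at least $1-2e^{-\mu}$,
$$\|G\|_2\le150\sqrt\mu\qquad\text{and}\qquad\sigma_{2\mu}(G+F)_2\ge\sqrt\mu .$$
\end{fact}

\begin{proof}
Both quantities are $1$-Lipschitz functions of a standard Gaussian vector. So each has variance at most $1$, and deviates from its mean by $\sqrt{2\mu}$ in a given direction with probability at most $e^{-\mu}$. We have $\sqrt{\tau-1}\le\E\|G\|_2\le\sqrt\tau$, which proves the first bound.

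By Cauchy--Schwarz, the expected squared norm of the $4\mu$ largest entries of $G$ is at most $(4\mu\E\|G\|_4^4)^{1/2}\le(12\mu\tau)^{1/2}\le\tau/16$. Hence $\E\sigma_{4\mu}(G)_2\ge\sqrt{\tau-1}-\sqrt\tau/4\ge50\sqrt\mu$. Finally, $2\sigma_{4\mu}(G)_2\le\sigma_{2\mu}(G+F)_2+\sigma_{2\mu}(G-F)_2$, and the two terms on the right have the same distribution. So $\E\sigma_{2\mu}(G+F)_2\ge50\sqrt\mu$.
\end{proof}

The following is a real-valued form of the partial coloring lemma of Spencer \cite{Spe85}, with Gluskin's proof \cite{Glu89}.

\begin{fact}\label{fact:balance}
If $\|b_j\|_2^2\le32$ for $j=1,\dots,t$, then there is $g\in\R^t$ with $\|g\|_2^2\ge t/4$ and $\|\sum_jg_jb_j\|_\infty\le16$.
\end{fact}

\begin{proof}
A standard normal $\xi$ satisfies $\Pr(|\xi|\le x)\ge e^{-2/x^2}$. For $x^2\ge2$ this follows from Chebyshev's inequality. For $x^2\le2$, the left side is at least $0.29x$ and the right side is at most $x^2/(2e)\le0.27x$.

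Let $g$ be standard Gaussian and $Z=\sum_jg_jb_j$. \v Sid\'ak's inequality \cite{Sid67} states that $\Pr(\|Z\|_\infty\le x)\ge\prod_l\Pr(|Z_l|\le x)$ for every centered Gaussian vector $Z$. The variances of the $Z_l$ sum to at most $32t$, so $\Pr(\|Z\|_\infty\le16)\ge e^{-t/4}$. On the other hand, the Chernoff bound gives $\Pr(\|g\|_2^2\le t/4)\le(e^{3/4}/4)^{t/2}<e^{-t/4}$.
\end{proof}

The next lemma deals with ill-conditioning. It finds a small set $J$ of columns that reduces half of the columns to bounded length, and that also supports noise visible to every call. We rescale the maps by minimizing a log-determinant, as in Barthe's work \cite{Bar98}. We then sample $J$ from the regularized determinantal distribution of Derezi\'nski, Liang and Mahoney \cite{DLM19}, where its normalization and the bound on $\E|J|$ below also appear.

\begin{lemma}\label{lem:pivot}
Let $A_1,\dots,A_T$ be injective linear maps on $\R^n$. Let $m_i\ge10\log(100T)$, with $m=\sum_im_i\le n/32$. After multiplying each $A_i$ by a positive scalar, there are disjoint $J,V\subseteq[n]$ with $|J|\le8m$ and $|V|\ge n/2$ such that the following hold, where $A$ is obtained by stacking the $A_i$.
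\begin{enumerate}
\item[(i)] For each $j\in V$ there is $x_j\in e_j+\R^J$ with $\|x_j\|_2^2+\|Ax_j\|_2^2\le32$.
\item[(ii)] There is a centered Gaussian $w\in\R^J$ with covariance $\preceq I$ such that, for each $i$, the covariance of $A_iw$ is $\preceq I$ and has trace in $[m_i/2,2m_i]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a matrix $B$ with row blocks $B_1,\dots,B_T$, put $D(B)=\det(I+B^\top B)$ and $\Lambda_i(B)=B_i(I+B^\top B)^{-1}B_i^\top$. Then $0\preceq\Lambda_i(B)\preceq I$. If $B'$ is $B$ with its $i$th block multiplied by $\sqrt\zeta$, then
\begin{equation}\label{eq:update}
D(B')=D(B)\det\big(I+(\zeta-1)\Lambda_i(B)\big).
\end{equation}

Let $\rho=m/n$ and consider $\psi(y)=\log\det(I+\rho\sum_ie^{y_i}A_i^\top A_i)-\sum_im_iy_i$ on $\R^T$. With $y^*=\max\{0,y_1,\dots,y_T\}$, injectivity shows that $\psi(y)-(n-m)y^*-\sum_im_i(y^*-y_i)$ is bounded below. Thus $\psi$ has a minimizer $y$. Replace $A_i$ by $e^{y_i/2}A_i$. The condition $\nabla\psi(y)=0$ now reads $\tr\Lambda_i(\sqrt\rho A)=m_i$ for all $i$.

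Let $\pi(J)=\rho^{|J|}(1-\rho)^{n-|J|}$. Expanding in principal minors gives $D(B_J)=\sum_{S\subseteq J}\det(B_S^\top B_S)$. Therefore, for every $B$ with $n$ columns,
\begin{equation}\label{eq:average}
\sum_J\pi(J)D(B_J)=\sum_S\rho^{|S|}\det(B_S^\top B_S)=D(\sqrt\rho B).
\end{equation}
Draw $J$ with probability $\nu(J)=\pi(J)D(A_J)/D(\sqrt\rho A)$. The same expansion gives
$$\E|J|\le\frac{\sum_S(|S|+\rho n)\rho^{|S|}\det(A_S^\top A_S)}{D(\sqrt\rho A)}=\rho\frac{d}{d\rho}\log D(\sqrt\rho A)+\rho n=\sum_i\tr\Lambda_i(\sqrt\rho A)+m=2m .$$

For $j\notin J$ let $\gamma_j=D(A_{J\cup\{j\}})/D(A_J)$. This is a ratio of Gram determinants of the vectors $(e_l,Ae_l)$. So it is a squared distance, namely $\gamma_j=\min\{\|x\|_2^2+\|Ax\|_2^2:x\in e_j+\R^J\}$. Summing the identity $\nu(J\cup\{j\})=\frac\rho{1-\rho}\gamma_j\nu(J)$ over all $J$ and $j\notin J$ gives
$$\E\sum_{j\notin J}\gamma_j=\frac{1-\rho}\rho\E|J|\le2n .$$

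Let $\tau_i=\tr\Lambda_i(A_J)$. For $\zeta>0$ and $\lambda\in[0,1]$ we have $\zeta^\lambda\le1+(\zeta-1)\lambda\le e^{(\zeta-1)\lambda}$. Hence, by \eqref{eq:update} and \eqref{eq:average},
$$\E\zeta^{\tau_i}\le\E\det\big(I+(\zeta-1)\Lambda_i(A_J)\big)=\det\big(I+(\zeta-1)\Lambda_i(\sqrt\rho A)\big)\le e^{(\zeta-1)m_i}.$$
Taking $\zeta=1/2$ and $\zeta=2$ shows that $\tau_i\notin[m_i/2,2m_i]$ with probability at most $(2/e)^{m_i/2}+(e/4)^{m_i}\le1/(50T)$.

By Markov's inequality and a union bound, some $J$ has $|J|\le8m$, $\sum_{j\notin J}\gamma_j\le8n$, and $\tau_i\in[m_i/2,2m_i]$ for all $i$. The set $V=\{j\notin J:\gamma_j\le32\}$ has size at least $n-8m-n/4\ge n/2$, which gives (i). For (ii), let $w$ have covariance $(I+A_J^\top A_J)^{-1}$. Then $A_iw$ has covariance $\Lambda_i(A_J)$.
\end{proof}

We can now construct the vector $v$. It has about $t$ spikes of height $1$, followed by $R$ independent copies of that pattern at height $h$, and Gaussian noise of height $\eta$ on $J$. The patterns come from a family that is thinned repeatedly, in the spirit of the sunflower lemma \cite{ER60}. After the thinning, the image of the spikes under each $A_i$ is already spread out, or is hidden by the noise, or is hidden by the $R$ copies.

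\begin{theorem}\label{thm:vector}
For $0<q\le p\le2$ there is $C_1=C_1(p,q)$ such that the following holds. Let $A_1,\dots,A_T$ be linear maps on $\R^n$, let $M_i\ge\log(100T)$ be integers, and let $M=\sum_iM_i$. Let $t\ge1$ and $R\ge2$ be integers, let $h,\eta\in(0,1]$, and put $P=R/(h\eta)$. Suppose that
\begin{align}
&R\eta^p\ge C_1,\qquad Rh^q\ge\eta^{q-p},\label{eq:H1}\\
&Rh^p\le1,\qquad\text{and if }p>1\text{ also }Rh^2\min\{R,\log(2T)\}\le1,\label{eq:H2}\\
&n\ge C_1M,\qquad t\log\frac n{Rt}\ge C_1(t+M\log^2P).\label{eq:H3}
\end{align}
Then there is $v\in\R^n$ such that, with implied constants depending only on $p$ and $q$,
\begin{enumerate}
\item[(a)] $\|A_iv\|_p\lesssim M_i^{\frac1p-\frac1q}\sigma_{M_i}(A_iv)_q$ for every $i$;
\item[(b)] $\|v\|_r^r\ge t/2048$ for every $0<r\le2$;
\item[(c)] $\sigma_{2t}(v)_s^s\lesssim Rth^s+M\eta^s$ for every $0<s\le1$.
\end{enumerate}
\end{theorem}

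\begin{proof}
We may assume that each $A_i$ is injective. Otherwise, append $\gamma I$ to it and let $\gamma\to0$. The vectors constructed below are bounded independently of $\gamma$, and (a)--(c) pass to a limit point. Since (a) is unaffected by rescaling $A_i$, we may apply Lemma~\ref{lem:pivot} with $m_i=10^4M_i$. We use a small constant $\eps$ and a large constant $\lambda$. The constants are chosen in the order $\eps,\lambda,C_1$, and depend only on $p$ and $q$.

\medskip\noindent{\bf The family.}
For each $t$-subset $U$ of $V$, apply Fact~\ref{fact:balance} to the vectors $(x_j,Ax_j)$ with $j\in U$, and set $u_U=\frac1{16}\sum_{j\in U}g_jx_j$. This vector is supported in $U\cup J$, and
\begin{equation}\label{eq:u}
\|u_U\|_\infty\le1,\qquad\|Au_U\|_\infty\le1,\qquad\|(u_U)_U\|_2^2\ge t/1024 .
\end{equation}
Partition $[-1,1]^J$ into at most $(5P)^{|J|}$ cubes of side at most $\eta/(2R)$. Initially, let $\mathcal F$ consist of those $U$ for which $(u_U)_J$ lies in the most popular cube.

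For a given $i$, write $\mu=M_i$. For $z\in\R^{N_i}$ define
$$\size(z)=\mu^{-1/p}\|z\|_p,\qquad\head(z)=\mu^{-1/p}\max_{|H|\le2\mu}\|z_H\|_p,\qquad\tail(z)=\mu^{-1/q}\sigma_\mu(z)_q .$$
By Fact~\ref{fact:shell},
\begin{equation}\label{eq:sht}
\size(z)^p\le\head(z)^p+\tail(z)^p,\qquad\tail(z)\ge\mu^{-1/2}\sigma_{2\mu}(z)_2 .
\end{equation}
Let $\delta_j=2^{-j}(2^{p+1}+R^p)^{1/p}$, and let $j^*=O(\log P)$ be the least $j$ with $\delta_j\le\eta$. To $i$ we attach the following list of subsets of $\R^{N_i}$:
\begin{gather*}
\{\tail\le R\},\quad\{\size\le\delta_0\},\quad\{\tail\le\eps\delta_0\},\quad\{\size\le\delta_1\},\quad\{\tail\le\eps\delta_1\},\\
\dots,\quad\{\tail\le\eps\delta_{j^*-1}\},\quad\{\size\le\delta_{j^*}\}.
\end{gather*}
All sets start unmarked. Suppose that, for some $i$, a translate of the first unmarked set in its list contains $A_iu_U$ for at least a $P^{-\lambda M_i}$ fraction of the $U\in\mathcal F$. Then keep only those $U$, and mark the set. Repeat until no such step is possible.

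The final family contains at least an $\exp(-O(M\log^2P))$ fraction of the $t$-subsets of $V$. For each $i$ it has two properties.
\begin{enumerate}
\item[(F1)] Each marked set has a translate that contains $A_iu_U$ for all $U\in\mathcal F$.
\item[(F2)] Each translate of the first unmarked set, if there is one, contains $A_iu_U$ for less than a $P^{-\lambda M_i}$ fraction of the $U\in\mathcal F$.
\end{enumerate}
If the first set of a list is marked, then so is the second. Indeed, suppose $\tail(A_iu_U-y)\le R$ for all $U\in\mathcal F$. By \eqref{eq:u} this remains true after clipping the entries of $y$ to $[-1,1]$. Then \eqref{eq:sht} gives $\size(A_iu_U-y)\le\delta_0$ for all $U\in\mathcal F$.

\medskip\noindent{\bf The vector.}
Draw $U_0,U_0',\dots,U_R,U_R'$ uniformly from $\mathcal F$ and draw $w$ as in Lemma~\ref{lem:pivot}, all independently. Put $d_a=u_{U_a}-u_{U_a'}$ and
$$v=d_0+h\sum_{a=1}^Rd_a+\eta w .$$

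For (b), let $W$ be the union of the $2R+1$ sets other than $U_0$. Then $|W|/|V|\le6Rt/n$. Comparing $U_0$ with a uniformly random $t$-subset of $V$ and using \eqref{eq:H3},
$$\Pr\big(|U_0\cap W|\ge t/2048\big)\le e^{O(M\log^2P)}\cdot2^t(6Rt/n)^{t/2048}\le1/10 .$$
On $U_0\setminus W$ the vector $v$ agrees with $u_{U_0}$. So outside this event, \eqref{eq:u} gives $\|v\|_r^r\ge\|v_{U_0\setminus W}\|_2^2\ge t/2048$.

For (c), note that $\|w\|_1\le10|J|$ with probability at least $9/10$. By the choice of the cube, $|v_j|\le\eta(1+|w_j|)$ for $j\in J$, and hence $\|v_J\|_s^s\le11|J|\eta^s$. The coordinates outside $J\cup U_0\cup U_0'$ contribute at most $2Rth^s$.

It remains to show that (a) fails for a given $i$ with probability at most $1/(25T)$. Write
$$X_a=A_id_a,\qquad Y=X_0+h\sum_{a=1}^RX_a,\qquad G=A_iw,\qquad Z=A_iv=Y+\eta G .$$
By \eqref{eq:sht} it suffices to prove $\head(Z)\lesssim\tail(Z)$. Apply Fact~\ref{fact:gauss} with $F=Y/\eta$. Except with probability $2e^{-\mu}$,
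\begin{equation}\label{eq:floor}
\|G\|_2\le150\sqrt\mu,\qquad\head(\eta G)\lesssim\eta,\qquad\tail(Z)\ge\eta .
\end{equation}

\medskip\noindent{\bf Case 0: no set is marked.}
Since $\|X_a\|_\infty\le2$, we have $\head(Z)\lesssim R$. Given everything except $U_0$, the vector $Z$ is $A_iu_{U_0}$ plus a fixed vector. So (F2) gives $\tail(Z)>R$ except with probability $P^{-\lambda\mu}\le e^{-\mu}$.

\medskip
In the other cases, let $\delta$ be the smallest $\delta_j$ for which $\{\size\le\delta_j\}$ is marked. By (F1), $\size(X_a)\lesssim\delta$ for all $a$. We claim that $\size(Y)\lesssim\delta$ except with probability $1/(100T)$.

For $p\le1$ this follows from $Rh^p\le1$ and the subadditivity of $\|\cdot\|_p^p$. For $p>1$ and $Rh\le1$ it follows from the triangle inequality. Otherwise $p>1$ and $Rh^2\log(2T)\le1$, by \eqref{eq:H2}. The $X_a$ are independent and symmetric. For random signs and real $c_a$ we have $\E|\sum_a\pm c_a|^p\le(\sum_ac_a^2)^{p/2}\le\sum_a|c_a|^p$. Applying this in each coordinate gives $\E\size(h\sum_{a\ge1}X_a)^p\lesssim Rh^p\delta^p\le\delta^p$. Changing one $X_a$ changes this size by $O(h\delta)$. By the bounded differences inequality, it exceeds its mean by $O(h\delta\sqrt{R\log(100T)})=O(\delta)$ with probability at most $1/(100T)$. This proves the claim, and so we may assume that
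$$\head(Z)\lesssim\delta+\eta .$$

\noindent{\bf Case 1: all sets are marked.}
Then $\delta\le\eta$, and $\tail(Z)\ge\eta$ by \eqref{eq:floor}.

\medskip\noindent{\bf Case 2: the first unmarked set is $\{\tail\le\eps\delta\}$.}
Then $\delta>\eta$. As in Case 0, $\tail(Z)>\eps\delta$ except with probability $e^{-\mu}$.

\medskip\noindent{\bf Case 3: the first unmarked set is $\{\size\le\delta/2\}$.}
Again $\delta>\eta$. We show that $X_1,\dots,X_R$ contribute to $Z$ on disjoint sets of coordinates. Choose $\beta=\beta(p)>0$ so that any sum of three vectors of size at most $\beta\delta$ has size at most $\delta/2$. Let $E_a$ index the $3\mu$ largest entries of $X_a$.

The set $\{\tail\le\eps\delta\}$ is marked, so $\sigma_{2\mu}(X_a)_q\lesssim\eps\delta\mu^{1/q}$. By Fact~\ref{fact:shell}, $\sigma_{3\mu}(X_a)_p\lesssim\eps\delta\mu^{1/p}$. These two implied constants do not depend on $\eps$. Fix $\eps$ so small that the part of $X_a$ outside $E_a$ has size at most $\beta\delta$, and so does every $3\mu$-sparse vector with entries of magnitude at most $2\eps\delta$. For $a\in[R]$ define
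$$W_a=\bigcup_{b\in[R]\setminus\{a\}}E_b\ \cup\ \{l:|(Z-hX_a)_l|>\eps h\delta\},\qquad D_a=\{l\in E_a\setminus W_a:|(X_a)_l|\ge2\eps\delta\}.$$
The sets $D_a$ are pairwise disjoint, and $W_a$ does not depend on $U_a$. We always have $\size(Y-hX_a)^p\lesssim R^2\delta^p$. Counting the entries of $Y-hX_a$ and of $\eta G$ that exceed $\eps h\delta/2$ in magnitude, we get $|W_a|\lesssim P^2\mu$ whenever $\|G\|_2\le150\sqrt\mu$.

Condition on everything except $U_a$, with $G$ satisfying this bound. Suppose that $\size((X_a)_{D_a})\le\beta\delta$. Let $\xi$ be $(X_a)_{E_a\cap W_a}$ with its entries rounded toward zero to multiples of $\eps\delta$. The restrictions of $X_a-\xi$ to $D_a$, to $E_a\setminus D_a$ and to $E_a^c$ each have size at most $\beta\delta$. Hence
$$A_iu_{U_a}\in A_iu_{U_a'}+\xi+\{\size\le\delta/2\}.$$
The vector $\xi$ has at most $3\mu$ nonzero entries. They all lie in $W_a$, and each takes one of $O(1/\eta)$ values. So there are $P^{O(\mu)}$ possibilities for $\xi$. By (F2), our supposition has probability at most $P^{O(\mu)-\lambda\mu}$, which is at most $e^{-\mu}/R$ for $\lambda$ large.

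Thus, except with probability $e^{-\mu}$, we have $\|(X_a)_{D_a}\|_p^p>(\beta\delta)^p\mu$ for all $a\in[R]$. For $l\in D_a$ we have $h|(X_a)_l|/2\le|Z_l|\le3h$. Since $|(X_a)_l|/2\le1$ and $q\le p$, it follows that $\|Z_{D_a}\|_q^q\ge h^q(\beta\delta/2)^p\mu$. Deleting $\mu$ coordinates from $\bigcup_aD_a$ removes at most $(3h)^q\mu$ of this mass. Therefore, by \eqref{eq:H1} and $\delta>\eta$,
$$\tail(Z)^q\ge h^q\big(R(\beta\delta/2)^p-3^q\big)\gtrsim Rh^q\delta^p\ge\eta^{q-p}\delta^p\ge\delta^q .$$

In every case $\head(Z)\lesssim\tail(Z)$, except with probability $3e^{-\mu}+1/(100T)\le1/(25T)$. So (a), (b) and (c) hold together with positive probability.
\end{proof}

Our main theorem follows by choosing the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $M_i=5K_i+\lceil\log(100T)\rceil$. Since $T\le K$, we have $M\lesssim K+T\log T$. Suppose that $M\le c'kL^\theta/\log^2L$ for a small constant $c'$. In each case below we find $v$ and $(p,q,K_i,C_0)$-schemes with $\Phi_iA_iv=0$ for all $i$. The decoder of the reduction must output $0$ on the signal $0$, and hence also on $v$. This forces
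\begin{equation}\label{eq:forced}
\|v\|_r\le C'k^{\frac1r-\frac1s}\sigma_k(v)_s ,
\end{equation}
which we will contradict.

First let $q<s$. Apply Theorem~\ref{thm:vector} with the exponents $(2,q)$ and
$$t=\lfloor k/2\rfloor,\qquad\eta=L^{-2/s},\qquad R=\lceil L^a\rceil,\qquad h=(RL)^{-1/s}.$$
Since $Rh^q=R^{1-q/s}L^{-q/s}$, condition \eqref{eq:H1} holds for a large constant $a=a(q,s)$. Condition \eqref{eq:H2} holds because $Rh\le1$. Condition \eqref{eq:H3} holds for small $c'$ and large $L$, because $\log P=O(\log L)$ and $\log(n/(Rt))\ge L/2$. For $z=A_iv$, property (a) and Fact~\ref{fact:shell} give
$$\|z\|_p\lesssim M_i^{\frac1p-\frac12}\|z\|_2+\sigma_{2M_i}(z)_p\lesssim M_i^{\frac1p-\frac1q}\sigma_{M_i}(z)_q\le K_i^{\frac1p-\frac1q}\sigma_{2K_i}(z)_q .$$
So Fact~\ref{fact:scheme} supplies the schemes. By (b) and (c), $\|v\|_r\gtrsim k^{1/r}$ and $\sigma_k(v)_s\lesssim(k/L)^{1/s}$. This contradicts \eqref{eq:forced} for large $L$.

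Now let $q\ge s$ and $p<r$. Apply Theorem~\ref{thm:vector} with the exponents $(p,p)$ and
$$t=\lfloor bkL^{\theta-1}\rfloor,\qquad R=\lceil L\rceil,\qquad h=R^{-1/p},\qquad\eta=(C_1/R)^{1/p},$$
where $b\le1/2$ is a small constant. Since $k\ge L$ and $\theta>0$, we have $t\ge\frac12bkL^{\theta-1}$ for large $L$. Conditions \eqref{eq:H1} and \eqref{eq:H2} are immediate, using the assumption on $T$ when $p>1$. If $c'$ is small in terms of $b$, then \eqref{eq:H3} holds and $M\le tL$.

For $z=A_iv$, property (a) gives $\|z\|_p\lesssim\sigma_{5K_i}(z)_p$. If $p<1$, Facts~\ref{fact:shell} and~\ref{fact:scheme} supply the schemes. If $p\ge1$, Fact~\ref{fact:shell} gives $\|z\|_p\lesssim K_i^{1/p-1}\sigma_{4K_i}(z)_1$. Fact~\ref{fact:scheme} then gives a $(p,1,2K_i,O(1))$-scheme with $O(K_i\log(2+N_i/K_i))$ rows and $\Phi_iz=0$. By Fact~\ref{fact:shell} again, it is a $(p,q,K_i,O(1))$-scheme.

By (b) and (c), $\|v\|_r\gtrsim t^{1/r}$ and $\sigma_k(v)_s\lesssim t^{1/s}L^{1/s-1/p}$. So \eqref{eq:forced} implies
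$$(k/t)^{\frac1s-\frac1r}\lesssim C'L^{\frac1s-\frac1p}=C'L^{(1-\theta)(\frac1s-\frac1r)} .$$
Hence $(1/b)^{1/s-1/r}\lesssim C'$, which is false when $b$ is small in terms of $C'$.
\end{proof}

Finally we prove the upper bound. Running the given scheme at a sparsity larger than $k$ leaves a small residual, and fewer than $kL$ exact measurements then suffice to correct it.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Here implied constants may depend on $C$. Let $\kappa=\lceil kL^{\theta'}\rceil$, $k'=\lceil\kappa/L\rceil$ and $\sigma=\sigma_k(x)_s$. The first call is $(I,2\kappa)$. Keep the $2\kappa$ largest coordinates of its answer to get $\hat x$, and let $f=x-\hat x$. By the theorem of \cite{MN16},
$$\|f\|_a\lesssim\kappa^{\frac1a-\frac1s}\sigma\qquad\text{for }s\le a\le p .$$
Let $\Psi$ be the matrix of a $(2,1,2k',O(1))$-scheme with a polynomial-time decoder and $O(k'\log(2+n/k'))$ rows \cite{Can08}. Since $\kappa\ge k\ge L$, the number of rows is $O(\kappa)$. The second call reads $\Psi x$ exactly, so the total cost is $O(\kappa)$. Decode $\Psi f=\Psi x-\Psi\hat x$ to get $\hat f$. We output $\hat x+f'$, where $f'$ consists of some of the largest coordinates of $\hat f$.

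If $p\le1$, keep $2k'$ coordinates. The theorem of \cite{MN16}, used to pass from $\ell_2/\ell_1$ to $\ell_r/\ell_p$, gives
$$\|f-f'\|_r\lesssim(k')^{\frac1r-\frac1p}\|f\|_p\lesssim L^{\frac1p-\frac1r}\kappa^{\frac1r-\frac1s}\sigma .$$

If $p>1$, put $b_p=\kappa^{1/p-1/s}$ and $b_2=L^{1/2}\kappa^{1/2-1/s}$. Then $\|f\|_p\lesssim b_p\sigma$ and $\|f-\hat f\|_2\lesssim(k')^{-1/2}\|f\|_1\lesssim b_2\sigma$. Keep $j=\lfloor(b_p/b_2)^{2p/(2-p)}\rfloor$ coordinates. Since $\sigma_j(f)_2\lesssim(j+1)^{1/2-1/p}\|f\|_p$,
\begin{align*}
\|f-f'\|_2&\le2\|f-\hat f\|_2+\sigma_j(f)_2\lesssim b_2\sigma,\\
\|f-f'\|_p&\le\|f\|_p+j^{\frac1p-\frac12}\|f-\hat f\|_2\lesssim b_p\sigma .
\end{align*}
Define $\alpha$ by $\frac1r=\frac{1-\alpha}p+\frac\alpha2$, so that $\frac\alpha2=(\frac1p-\frac1r)\frac p{2-p}$. H\"older's inequality gives $\|f-f'\|_r\lesssim L^{\alpha/2}\kappa^{1/r-1/s}\sigma$.

In both cases the error is $O(L^{\theta'(1/s-1/r)}\kappa^{1/r-1/s}\sigma)=O(k^{1/r-1/s}\sigma)$.
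\end{proof}

\end{document}
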